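\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Disc}{\textnormal{Disc}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}

\title{\LARGE \bf Uncomputable Discriminating Kernels\\ for a Car with Uncertain Motion Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety guarantees for motion primitive planners rest on inner approximations of viability and discriminating kernels. Primitives are rigid motions and do not amplify errors on a bounded track, so one may hope that clearance from the track boundary suffices to compute such approximations. We show that for the discriminating kernel it does not, whichever algorithm is used. The model is one planar car with finitely many modes and inputs. Each primitive depends continuously and piecewise rationally on a disturbance that the controller observes, and all primitives can be taken arbitrarily close to one steady turn. With a scalar disturbance, it is undecidable whether the car can be kept on a thin circular track or can be forced out of every bounded set. With a two-dimensional disturbance, there is a fixed car for which every algorithm that lists only safe grid cells misses an open part of the kernel. Finally, if the answer is also promised to survive a perturbation of size $\delta$ in every step, deterministic algorithms still need time $\delta^{-\alpha}$ in the worst case, for some $\alpha>0$. This bound is unconditional.
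\end{abstract}

\section{Introduction}
Many planners for agile vehicles concatenate motions from a finite library \cite{Frazzoli}. Liniger and Lygeros \cite{LL} made such a planner recursively feasible for autonomous racing by confining it to its viability kernel. To obtain a guarantee for entire grid cells, they treated the discretization error as an opponent and computed an inner approximation of the resulting discriminating kernel. They name model uncertainty and opposing cars as the next steps. Both put a real opponent into the model, and the discriminating kernel then becomes the set one wants to know. Their approach thus leads to a basic question: can this set be approximated from inside, as accurately as desired?

Convergent outer approximations of both kernels are classical \cite{SaintPierre,CQS}, and error bounds are known under a shadowing hypothesis \cite{Rieger}. Inner approximations are harder. Collins \cite{Collins} showed that the viability kernel cannot in general be computed from inside when the system is itself known only through approximations. General positive results therefore assume a margin in the \emph{dynamics}: the controller must be able to absorb a small additional disturbance \cite{Liu,LiLiu,Rungger}. The same assumption restores decidability in verification \cite{Franzle,Asarin}. A designer, however, has more direct control over the margin in the \emph{constraints}, since the track can be tightened. For motion primitives this margin looks sufficient. Two cars that start close together and make the same moves on a bounded track stay close forever, so a safe state has a neighborhood that is safe on a slightly wider track.

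We prove that no margin in the constraints is sufficient. The model is the single-car path planner of \cite{LL}, with exactly specified primitives that may depend on an observed disturbance. Our first contribution, Theorem~\ref{th:gap}, is that with a scalar disturbance no algorithm separates cars that can be kept on a thin ring from cars that can be driven off to infinity. Consequently, some safe cars have no nonempty bounded semialgebraic invariant set with which to certify safety.

The second contribution concerns one fixed car and one fixed track. With a two-dimensional disturbance, Theorem~\ref{th:radius} produces kernels that are described, in one mode, by a single radius, and characterizes the radii that occur in a given interval. Some are uncomputable. Even an algorithm tailored to such a car cannot converge to its kernel from inside.

Third, we consider instances with a margin $\delta$ in the dynamics in addition to a large margin in the constraints. Gridding then costs a power of $1/\delta$. Theorem~\ref{th:time} shows that some power of $1/\delta$ is unavoidable.

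Undecidability is well known for piecewise affine maps \cite{Koiran}, matrix products \cite{Blondel}, hybrid automata with robust semantics \cite{Henzinger} and vector addition games \cite{Niskanen}. Those constructions use maps that distort distances, guards on the state, or exact targets. Here the moves are rigid, they are enabled regardless of the pose, and the position of the track boundary does not affect the answer. The closest ideas come from weighted timed games. There one player simulates a counter machine while the other may challenge a step \cite{Bouyer}, restarting the game turns a small gain into an unbounded one \cite{Busatto}, and the value is in general inapproximable \cite{Guilmant}. We borrow the challenge and the restart. Our challenge, in which one player picks a direction and the other a sign, is a tilted version of the move in Spencer's balancing game \cite{Spencer,Kohn}. What is new is that this move lets rigid motions of the plane check arithmetic at every scale.

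The results are statements about a class of models. The dependence of the primitives on the disturbance is constructed for the purpose and differs from input to input. We make no claim about the tire model of \cite{LL}, about purely additive disturbances, or about computability of the undisturbed viability kernel.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:kernel} recalls the discriminating kernel and states the results. Section~\ref{sec:game} builds the challenge game and Section~\ref{sec:arith} makes it compute. Section~\ref{sec:proofs} completes the proofs and Section~\ref{sec:conclusion} concludes. A continuity argument is deferred to the Appendix.

\section{Path planning model}\label{sec:model}
\subsection{Vehicle model}
Let $\T\subset\C$ be the unit circle. We write a pose as $(p,z)\in\C\times\T$, where $p=X+\ii Y$ is the position and $z=e^{\ii\varphi}$ the heading. The planner of \cite{LL} holds the body velocities $(v_x,v_y,\omega)$ constant for a time $T_{pp}$. Such a segment maps $(p,z)$ to $(p+zb,zs)$, where
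\[
b=(v_x+\ii v_y)\int_0^{T_{pp}}e^{\ii\omega t}\,dt,\qquad s=e^{\ii\omega T_{pp}}.
\]
Every $(b,s)\in\C\times\T$ arises in this way, with $|\omega T_{pp}|\le\pi$. We call $(b,s)$ a primitive, and allow it to depend on an uncertain parameter.

\begin{definition}
A \textbf{car} consists of a finite set of modes $q$, finite nonempty input sets $U(q)$, a next-mode map $\nu(q,u)$, a disturbance box $V$, and continuous maps $b_{q,u}:V\to\C$ and $s_{q,u}:V\to\T$. Its dynamics are
\begin{equation}\label{eq:car}
p^+=p+z\,b_{q,u}(v),\qquad z^+=z\,s_{q,u}(v),\qquad q^+=\nu(q,u).
\end{equation}
The maps are required to be \textbf{piecewise rational}: $V$ is a finite union of boxes with rational corners, on each of which their real and imaginary parts are rational functions with rational coefficients and no poles.
\end{definition}

A car thus has a finite and exact description. The map $\nu$ encodes the concatenation constraints. The convention of \cite{LL}, in which the input is the next mode, is recovered by using the pairs $(q,u)$ as modes.

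If two poses $(p_0,z_0)$ and $(p_0',z_0')$ start in the same mode and receive the same inputs and disturbances, then for all $k$
\[
|z_k-z_k'|=|z_0-z_0'|,\qquad |p_k-p_k'|\le|p_0-p_0'|+|p_k-p_0|\,|z_0-z_0'|.
\]
This is the absence of error growth mentioned above.

\subsection{Track constraints}
The primitive $(1+\ii,\ii)$ is a quarter of a left turn of radius one. We call a car \textbf{$\eta$-steady} if $|b_{q,u}(v)-1-\ii|\le\eta$ and $|s_{q,u}(v)-\ii|\le\eta$ for all $q,u,v$. The center $c=p+\ii z$ of this turn is the \textbf{pivot} of the car. Our tracks are the rings
\[
K_W=\bigl\{(p,z,q):\ \bigl||p|-1\bigr|\le W\bigr\},
\]
and the constraint is imposed at the sampling instants. Note that $|c|\le W$ implies $(p,z,q)\in K_W$.

\section{Discriminating kernel and its inner approximation}\label{sec:kernel}
\subsection{Discriminating kernel algorithm}
\begin{definition}[\cite{CQS}]
A set $D$ of states is a \textbf{discriminating domain} if for every state in $D$ and every $v\in V$ some input leads to a state in $D$. The \textbf{discriminating kernel} $\Disc(K)$ of a closed set $K$ is the largest closed discriminating domain in $K$.
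\end{definition}

Writing $g(\xi,u,v)$ for the successor \eqref{eq:car} of a state $\xi$, the kernel is the intersection of the closed sets
\begin{equation}\label{eq:algo}
K^0=K,\qquad K^{n+1}=\{\xi\in K^n:\ \forall v\ \exists u\ \ g(\xi,u,v)\in K^n\}.
\end{equation}
Indeed, there are finitely many inputs, so for a state in every $K^n$ and a given $v$, one input works for all $n$. Equivalently, $\Disc(K)$ is the set of states from which the controller can stay in $K$ forever, when in each step the disturbance moves first and both players see the state.

By the Tarski--Seidenberg theorem \cite{Tarski}, first-order statements over the reals are decidable and their quantifiers can be eliminated effectively. For $K=K_W$ with rational $W$, each $K^n$ can therefore be computed exactly.

\subsection{Limits of inner approximation}
Throughout, $\eta\in(0,1/4]$ is a fixed rational number and $\sigma=\eta/6$.

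\begin{theorem}\label{th:gap}
From a two-counter machine $M$, started with empty counters, one can compute an $\eta$-steady car with $V=[0,1]$ and a mode $q_0$ such that:
\begin{itemize}
\item[1)] If $M$ does not halt, then from every pose in mode $q_0$ the controller can ensure $|c_k|\le\max(|c_0|,\eta)$ for all $k$. Hence for $W\ge\eta$, $\Disc(K_W)$ contains all states with $q=q_0$ and $|c|\le W$.
\item[2)] If $M$ halts, then from every state the disturbance can force $|p_k|\to\infty$. Hence $\Disc(K)=\emptyset$ for every compact $K$.
\end{itemize}
\end{theorem}

The halting problem for these machines is undecidable \cite{Minsky}, so no algorithm distinguishes the two cases.

\begin{corollary}\label{co:certificate}
Some $\eta$-steady car with $V=[0,1]$ satisfies the conclusion of Theorem~\ref{th:gap}, statement 1), and has no nonempty bounded semialgebraic discriminating domain, even with arbitrary real coefficients.
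\end{corollary}
\begin{IEEEproof}
Enumerate all finite Boolean combinations of polynomial inequalities in $(p,z)$, one for each mode, with unknown coefficients. For each of them it is decidable whether some real coefficients give a nonempty bounded discriminating domain. If $M$ halts, this search never succeeds. If it succeeded for every $M$ that does not halt, running it alongside $M$ would decide the halting problem.
\end{IEEEproof}

The corollary covers finite unions of grid cells, as well as bounded sublevel sets of polynomial or piecewise affine barrier functions of $(p,z)$.

\begin{theorem}\label{th:radius}
For $1/2-\sigma<R<1/2$ the following are equivalent:
\begin{itemize}
\item[1)] $R$ is the infimum of a computable sequence of rationals.
\item[2)] There are an $\eta$-steady car with $V=[0,1]^2$ and a mode $q_0$ such that the states of $\Disc(K_{1/2})$ in mode $q_0$ are exactly those with $|c|\le R$.
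\end{itemize}
\end{theorem}

\begin{corollary}
There is an $\eta$-steady car with $V=[0,1]^2$ with the following property. Suppose an algorithm prints a finite or infinite list of cells in $\Disc(K_{1/2})$, each given by a mode and a box in $(X,Y,\varphi)$ with rational corners. Then some nonempty open set of states in the kernel meets none of these cells.
\end{corollary}
\begin{IEEEproof}
By Specker's theorem \cite{Specker} and a rational rescaling, some uncomputable $R$ in the given interval satisfies statement 1). Take the corresponding car. Let $R'\le R$ be the supremum of $|c|$ over the printed cells in mode $q_0$, or zero if there are none. It is the supremum of a computable sequence of rationals, so $R'=R$ would make $R$ computable. The states with $q=q_0$ and $R'<|c|<R$ are therefore missed.
\end{IEEEproof}

For the last result, a \textbf{$\delta$-perturbation} changes $p$ and $\varphi$ by at most $\delta$ each after every step. Start from $(p,z,q)=(-\ii,1,q_0)$, where $c=0$. The car is \textbf{$\delta$-safe} if the controller can stay in $K_\eta$ even when the disturbance chooses the perturbations. It is \textbf{$\delta$-unsafe} if the disturbance can force an exit from $K_{1/2}$ even when the controller chooses them.

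\begin{theorem}\label{th:time}
There is $\alpha>0$ with the following property. Consider a deterministic algorithm that receives an $\eta$-steady car with $V=[0,1]$, a mode $q_0$ and a rational $\delta>0$, and that answers correctly whenever the car is $\delta$-safe or $\delta$-unsafe. It takes more than $\delta^{-\alpha}$ Turing machine steps on infinitely many such inputs, each of length $O(\log(1/\delta))$.
\end{theorem}

\section{A game on the pivot}\label{sec:game}
\subsection{Reduced dynamics}
A \textbf{reduced game} has modes, inputs and disturbances like a car, but its continuous state is a point $x\in\C$ with
\begin{equation}\label{eq:reduced}
x^+=w\,(x+d).
\end{equation}
Here $d=d_{q,u}(v)\in\C$ and $w=w_{q,u}(v)\in\T$ are continuous and piecewise rational.

\begin{proposition}\label{prop:lift}
From a reduced game with $|d|+|w-1|\le\eta$ one can compute an $\eta$-steady car with modes $(q,j)$, $j\in\mathbb{Z}/4\mathbb{Z}$, in which $x=\ii^j\bar z c$ obeys \eqref{eq:reduced}. Moreover $|c|=|x|$ and $|p|=|x-\ii^{j+1}|$.
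\end{proposition}
\begin{IEEEproof}
Set $j^+=j+1$, $b=\ii+\bar w+\ii^{-j}d$ and $s=\ii\bar w$. This car is $\eta$-steady. Its pivot satisfies $c^+=p+zb+\ii zs=c+z\ii^{-j}d$, so $x^+=\ii^{j+1}\bar z\bar s\,c^+=w(x+d)$. The last identity follows from $p=c-\ii z$.
\end{IEEEproof}

The controller thus wants to keep $|x|$ small. We call $x/|x|$ the \textbf{bearing}. It has no effect on $|x|$ and will serve as memory.

\subsection{Announcements and challenges}
The primitives cannot read the bearing. We let the disturbance announce it, and let the controller challenge the announcement. Write
\[
E(\tau)=\frac{1+\ii\tau}{1-\ii\tau}=e^{2\ii\arctan\tau}.
\]

\begin{definition}
A \textbf{rule} of a mode $q$ consists of an announcement $a\in\T$, a tolerance $\varepsilon\in[0,1/10]$, and $J\ge0$ premises $(q_l,w_l)$. Each $q_l$ is a fixed mode and $w_l=E(\tau_l)$ with $|\tau_l|\le\sigma$. The quantities $a,\varepsilon,\tau_l$ are rational functions of a parameter $t\in V$, with rational coefficients and no poles. An \textbf{instance} of the rule is obtained by fixing $t$ and possibly lowering $\varepsilon$.
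\end{definition}

Suppose that every mode has a finite nonempty list of rules, and that one mode is called $0$. The inputs of mode $q$ are two challenges $+$ and $-$, which lead to mode $0$, and one input for every premise of every rule of $q$, which leads to the mode of that premise. The disturbance selects an instance. With
\[
d_\pm=\sigma\varepsilon\,a\,(\varepsilon\pm\ii),
\]
the inputs then act as follows:
\begin{equation}\label{eq:moves}
(d,w)=\begin{cases}
(0,w_l)&\text{for premise $l$ of the selected rule,}\\
(d_\pm,1)&\text{for the challenge $\pm$,}\\
(d_+,1)&\text{for a premise of any other rule.}
\end{cases}
\end{equation}
The Appendix joins the rules into one reduced game on $V$. In that game every parameter of every rule can be selected with its full tolerance. Every $v\in V$ either selects an instance or is \textbf{neutral}, meaning that both challenges leave $x$ unchanged. For all $v$ we have $|d|\le\sigma$ and $|w-1|\le2\sigma$, so Proposition~\ref{prop:lift} applies.

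A challenge is a short sideways step, tilted slightly outward. It harms the controller if the announcement is true, and is free if the announcement is clearly false.

\begin{proposition}\label{prop:challenge}
Let $x=\rho\,a\,e^{\ii\theta}$ with $\rho\ge0$ and $|\theta|\le\pi$.
\begin{itemize}
\item[1)] If $\theta=0$, then $|x+d_\pm|\ge\rho+\sigma\varepsilon^2$ for both signs.
\item[2)] If $\rho\ge4\sigma$ and $|\theta|\ge2\varepsilon$, then $|x+d_\pm|\le\rho$ for at least one sign.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
1) The component of $x+d_\pm$ along $a$ is $\rho+\sigma\varepsilon^2$.

2) We may assume $\varepsilon>0$. Since $\rho\ge4\sigma$,
\[
|x+d_\pm|^2-\rho^2=2\sigma\varepsilon\rho(\varepsilon\cos\theta\pm\sin\theta)+\sigma^2\varepsilon^2(1+\varepsilon^2)
\le2\sigma\varepsilon\rho\bigl(\varepsilon(\cos\theta+\tfrac14)\pm\sin\theta\bigr).
\]
If the left side is positive for both signs, then $|\sin\theta|<\varepsilon(\cos\theta+\frac14)\le\frac54\varepsilon\le\frac18$. This gives $\cos\theta>-\frac14$ and $\cos^2\theta>\frac{63}{64}$, so $\cos\theta>0$. Hence $|\theta|\le\frac\pi2|\sin\theta|<\frac{5\pi}{8}\varepsilon<2\varepsilon$, a contradiction.
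\end{IEEEproof}

\subsection{Strategies}
All our games contain the following rules, each with $\varepsilon=1/10$:
\begin{itemize}
\item \emph{Restart}, in every mode $q\ne0$: any announcement, and the single premise $(0,1)$.
\item \emph{Turn}, in mode $0$: any announcement, and the single premise $(0,E(\sigma))$.
\item \emph{Align}, in mode $0$: $a=E(\sigma t_1)$, and the single premise $(0,E(-\sigma t_1))$.
\end{itemize}
``Any announcement'' means $a=E(2t_1-1)^2$, which covers $\T$ as $t_1$ ranges over $[0,1]$. Mode $0$ has exactly one further rule, called \emph{load}, whose announcement is $a=1$.

Let $\LL$ be the smallest set of pairs $(q,y)$, with $q\ne0$ and $y\in\T$, that has the following closure property. If an instance of a rule of $q\neq0$ satisfies
\begin{equation}\label{eq:loose}
y=ae^{\ii\theta},\qquad|\theta|<2\varepsilon,\qquad(q_l,w_ly)\in\LL\ \text{ for all }l,
\end{equation}
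then $(q,y)\in\LL$. Every element of $\LL$ has a finite derivation tree, whose leaves are instances without premises. The restart rule never occurs in such a tree, because $\LL$ contains no pair with mode $0$. A derivation is \textbf{exact} if $\theta=0$ at all its nodes. A load instance \textbf{succeeds} at the bearing $y$ if it satisfies \eqref{eq:loose}.

\begin{proposition}\label{prop:strategies}
The game has the following properties:
\begin{itemize}
\item[1)] Starting in mode $0$, the controller can keep $|x|\le\max(|x_0|,5\sigma)$ until the first time, if any, at which $x\neq0$ and the disturbance selects a load instance that succeeds at the current bearing.
\item[2)] Suppose all pairs $(q_l,w_l)$ of some load instance have exact derivations with at most $H$ levels. Let $\varepsilon_0>0$ bound from below the tolerances of that instance and of these derivations. Then, from any state, the disturbance can force $|x|$ to grow by at least $\sigma\varepsilon_0^2$ within $T=H+3+\lceil\pi/\arctan\sigma\rceil$ steps, without decreasing in between.
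\end{itemize}
\end{proposition}
\begin{IEEEproof}
1) The controller maintains the invariant that either $q=0$, or $x\ne0$ and $(q,x/|x|)\notin\LL$. If $v$ is neutral or $|x|<4\sigma$, it challenges, and then $|x^+|\le\max(|x|,5\sigma)$. Otherwise write $y=x/|x|=ae^{\ii\theta}$ with $|\theta|\le\pi$. If $|\theta|\ge2\varepsilon$, it uses a challenge that does not increase $|x|$, which exists by Proposition~\ref{prop:challenge}. In all these cases the next mode is $0$.

If $|\theta|<2\varepsilon$, it follows a premise with $(q_l,w_ly)\notin\LL$. This preserves both $|x|$ and the invariant. For $q\ne0$ such a premise exists because $(q,y)\notin\LL$. For turn and align it exists because the premise has mode $0$. For load it exists unless the instance succeeds.

2) The disturbance always announces the true bearing. If $x=0$, it picks any bearing and updates it by the factors $w$. It uses restart if needed, and then turn until the bearing lies in the arc $E([0,\sigma])$. This arc is as long as one turn, so at most $\lceil\pi/\arctan\sigma\rceil$ turns are needed. Align brings the bearing to $1$. The disturbance then selects the load instance and follows the exact derivations along the premises chosen by the controller.

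As long as the controller follows premises of the selected rules, $|x|$ is unchanged. At the latest at a leaf it must use another input. By \eqref{eq:moves} and Proposition~\ref{prop:challenge}, this raises $|x|$ by at least $\sigma\varepsilon_0^2$.
\end{IEEEproof}

\section{Integer arithmetic on the bearing}\label{sec:arith}
The disturbance can misreport the bearing slightly in every step without being challenged. We now design rules for which these errors never change the outcome.

\subsection{Programs}
A \textbf{program} has finitely many labels $A$ and acts on configurations $(A,N)$, where $N$ is a positive integer. It consists of finitely many clauses of two kinds. A \emph{unit clause} accepts $(A,1)$. A \emph{branching clause} accepts $(A,N)$ if
\begin{equation}\label{eq:clause}
N\equiv r\pmod P\quad\text{and}\quad(A_l,f_l(N))\text{ is an accepted configuration for }l=1,\dots,J.
\end{equation}
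Here $1\le r\le P$ and $J\ge0$. Each $f_l$ is an affine map with rational coefficients and positive slope that takes integer values on $r+P\mathbb{Z}$. The accepted configurations form the smallest set closed under the clauses.

Programs simulate counter machines through Minsky's encoding \cite{Minsky}, in which the counters are the exponents of fixed primes in $N$. An increment multiplies $N$ by a prime. A conditional decrement has one clause for each residue modulo that prime. Halting is a clause with $P=1$ and $J=0$.

\subsection{Translation into rules}
Let $\Lambda\ge1$ be a rational upper bound for all slopes, and put $\gamma=1/(30\Lambda)$. We represent a real number $n>0$ by the bearing $[n]=E(\sigma/n)$. This representation is injective. For $n\ge1$,
\begin{equation}\label{eq:error}
|\theta|<\frac{\gamma\sigma}{2n^4}\quad\Longrightarrow\quad[n]\,e^{\ii\theta}=[m]\ \text{ for some $m>0$ with }\ |m-n|\le\frac{\gamma}{n^2}.
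\end{equation}
Indeed, $2\arctan(\sigma t)$ has derivative at least $\sigma$ on $[-2,2]$. So $[n]e^{\ii\theta}=E(\sigma t)$ with $|t-1/n|\le\gamma/(2n^4)$. Then $t\ge1/(2n)$, and $m=1/t$ satisfies the bound.

The notation $q(n)\Leftarrow q_1(n_1),\dots,q_J(n_J)$ stands for the rule of mode $q$ with
\begin{equation}\label{eq:arith}
a=[n],\qquad w_l=[n_l]/[n],\qquad\varepsilon=\tfrac14\gamma\sigma\,(n\,n_1\cdots n_J)^{-4}.
\end{equation}
Either $n$ is a fixed positive integer and $J=0$, or the $n_l$ are increasing rational affine functions of $n$, which ranges over the half-line where $n$ and all $n_l$ are at least $1$. In the second case we parameterize by $1/n$ and include $1/n=0$, where $\varepsilon=0$. The $1/n_l$ are then rational functions without poles. Since $E(\tau')/E(\tau)=E((\tau'-\tau)/(1+\tau\tau'))$, we also have $|\tau_l|\le\sigma$.

The modes are $0$, the labels, and a mode $D_{P,r}$ for each congruence in the program. Besides restart, these modes have the rules
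\begin{align*}
&D_{P,r}(n)\Leftarrow D_{P,r}(n-P),\qquad D_{P,r}(r)\Leftarrow(\text{no premise}),\\
&A(1)\Leftarrow(\text{no premise})&&\text{for each unit clause,}\\
&A(n)\Leftarrow D_{P,r}(n),\,A_1(f_1(n)),\dots,A_J(f_J(n))&&\text{for each clause \eqref{eq:clause}.}
\end{align*}
The premise $D_{P,r}(n)$ lets the controller demand a countdown, which verifies both the congruence and that $n$ is nearly an integer. To \emph{load} $(A_1,n_1),\dots,(A_J,n_J)$, with real $n_l\ge1$, we use $a=1$, the premises $(A_l,[n_l])$ and $\varepsilon=\frac14\gamma\sigma(n_1\cdots n_J)^{-4}$.

\begin{proposition}\label{prop:arith}
These rules have the following properties:
\begin{itemize}
\item[1)] If $(A,N)$ is accepted by a tree of clauses with $H_0$ levels whose integers are at most $\bar N$, then $(A,[N])$ has an exact derivation with at most $H_0+\bar N$ levels. Its tolerances are at least $\frac14\gamma\sigma\bar N^{-4(\bar J+2)}$, where $\bar J$ is the largest $J$ in the program.
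\item[2)] If $(A,y)\in\LL$, then $y=[m]$ with $|m-N|\le6\gamma$ for some accepted $(A,N)$.
\item[3)] If a load instance succeeds at some bearing, then each $n_l$ is at distance less than $1/4$ from an integer $N_l$ such that $(A_l,N_l)$ is accepted.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
1) Use the true integers at every node, and attach a countdown to each branching clause.

2) Consider any node of a derivation, with announced number $n$. By \eqref{eq:loose}, \eqref{eq:error} and \eqref{eq:arith}, its bearing is $[m]$ and the bearings of its children are $[m_l]$, where
\begin{equation}\label{eq:node}
|m-n|\le\gamma/n^2,\qquad|m_l-n_l|\le\gamma/n_l^2.
\end{equation}

A derivation in mode $D_{P,r}$ is a chain. Let $n^{(0)},\dots,n^{(I)}=r$ be its announced numbers and $m^{(0)},\dots,m^{(I)}$ the true ones. By \eqref{eq:node}, $n^{(k)}-n^{(k+1)}\ge P-2\gamma\ge1/2$. So the numbers $n^{(k)}$ are at least $1$ and at least $1/2$ apart, and the same holds for the numbers $n^{(k)}-P$ with $k<I$. The inverse squares of such a family sum to at most $\sum_{k\ge0}(1+k/2)^{-2}<3$. Therefore
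\begin{equation}\label{eq:countdown}
|m^{(0)}-r-IP|\le\sum_{k\le I}|m^{(k)}-n^{(k)}|+\sum_{k<I}|n^{(k)}-P-m^{(k+1)}|\le6\gamma.
\end{equation}

We now use induction on the derivation of $(A,y)$. For a unit clause, \eqref{eq:node} gives $|m-1|\le\gamma$. For a branching clause, the first premise has $w=1$, so \eqref{eq:countdown} gives a positive integer $N\equiv r\pmod P$ with $|m-N|\le6\gamma$. Then $|n-N|\le7\gamma$, and the true number $m_l$ at the child with label $A_l$ satisfies $|m_l-f_l(N)|\le7\Lambda\gamma+\gamma$. By induction, $|m_l-N_l|\le6\gamma$ for an accepted $(A_l,N_l)$. The integers $N_l$ and $f_l(N)$ differ by at most $14\Lambda\gamma<1$, so they are equal. Hence $(A,N)$ is accepted.

3) By \eqref{eq:error} and statement 2), the distance is at most $7\gamma<1/4$.
\end{IEEEproof}

\section{Proofs of the main results}\label{sec:proofs}
In each proof we build a reduced game, apply Proposition~\ref{prop:lift}, and take $q_0=(0,0)$.

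\subsection{Undecidability with an arbitrary track margin}
\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}]
Write $M$ as a program in which $(A_0,1)$ is accepted if and only if $M$ halts. Let the load rule load $(A_0,1)$ for every parameter value.

If $M$ does not halt, no load instance succeeds, by Proposition~\ref{prop:arith}, statement 3). Proposition~\ref{prop:strategies} then gives $|c_k|=|x_k|\le\max(|c_0|,5\sigma)$ for all $k$, and $5\sigma<\eta$.

If $M$ halts, $(A_0,[1])$ has an exact derivation. The disturbance repeats the strategy of Proposition~\ref{prop:strategies} forever. Every repetition raises $|x|$ by at least the same positive amount, so $|p_k|\ge|x_k|-1\to\infty$.
\end{IEEEproof}

\subsection{Kernels with an uncomputable radius}
\begin{IEEEproof}[Proof of Theorem~\ref{th:radius}]
Assume statement 2). A rational $\rho\ge0$ exceeds $R$ exactly when the state $(\rho-\ii,1,q_0)$ lies outside some set $K^n$ of \eqref{eq:algo}. These rationals can be enumerated, which proves statement 1).

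Now assume statement 1), and define $\mu^*\in(1,2)$ by $R+\sigma(\mu^*-1)=1/2$. We build a game in which the disturbance can extract a single outward push of any length below $\sigma(\mu^*-1)$, up to arbitrary accuracy.

\emph{The game.} The number $\mu^*$ is the supremum of a computable sequence of rationals. With $h(k)=\lfloor k\log_23\rfloor$, the set
\[
\mathcal{B}=\Bigl\{k\ge0:\ \frac{3^k+1/4}{2^{h(k)}-1/4}<\mu^*\Bigr\}
\]
is therefore recursively enumerable. It is the halting set of a counter machine \cite{Minsky}, whose input we store as the exponent of $3$.

Take a program with two labels $B$ and $B'$ that behave as follows. The label $B$ accepts exactly the powers of $2$, by halving until a unit clause applies. The label $B'$ accepts exactly the numbers $3^k$ with $k\in\mathcal{B}$. To do so, it checks that the other counters are empty, runs the machine, empties all counters and ends in a unit clause.

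The load rule has the parameters $(1/n,\mu-1)\in[0,1]^2$ and loads $(B,n),(B',\mu n)$. We add to mode $0$ one more input, \emph{concede}, with $w=1$. It has $d=\sigma(\mu-1)$ on load instances and $d=\sigma a$ on turn and align instances. It leads to a new absorbing mode, which has no rules and whose only input has $(d,w)=(0,E(\sigma))$.

\emph{States with $|x_0|\le R$ are safe.} The controller follows Proposition~\ref{prop:strategies} and concedes when a load instance succeeds. In that event Proposition~\ref{prop:arith} gives $|n-2^h|<1/4$ and $|\mu n-3^k|<1/4$ for some $h\ge0$ and $k\in\mathcal{B}$. From $n\le\mu n\le2n$ we obtain $2^h\le3^k\le2^{h+1}$. The last inequality is strict by parity, so $h=h(k)$ and $\mu<\mu^*$. Since $5\sigma<R$, at all times $|x|\le R+\sigma(\mu^*-1)=1/2$.

\emph{States with $|x_0|>R$ are unsafe.} Since $\log_23$ is irrational, the ratios $3^k/2^{h(k)}$ visit every open subinterval of $(1,2)$ infinitely often. Hence there is $k\in\mathcal{B}$ such that $\mu=3^k/2^{h(k)}$ satisfies $|x_0|+\sigma(\mu-1)>1/2$. The disturbance repeats its strategy from Proposition~\ref{prop:strategies} with this $\mu$ and $n=2^{h(k)}$.

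If the controller never concedes, then $|x|\to\infty$. If it concedes, the push is radial because all announcements are true, and afterwards $|x|>1/2$. In the absorbing mode $|p|=|\ii^{-j-1}x-1|$, and $\ii^{-j-1}x$ is multiplied by $-\ii E(\sigma)$ in each step. This factor lies in $\mathbb{Q}(\ii)\setminus\{\pm1,\pm\ii\}$, so it is not a root of unity. Thus $|p|$ comes arbitrarily close to $1+|x|>3/2$, and the car leaves the track.
\end{IEEEproof}

\subsection{The cost of a margin in the dynamics}
\begin{IEEEproof}[Proof of Theorem~\ref{th:time}]
Alternating linear space equals deterministic time $2^{O(S)}$, where $S$ is the input length \cite{Chandra}. By the time hierarchy theorem \cite{Hartmanis}, some language in this class cannot be decided in deterministic time $O(2^S)$. Fix an alternating linear-space machine for it. We may assume that its tape is a queue of exactly $S$ symbols, and that each step removes the front symbol and appends one. It suffices to enlarge the alphabet, mark the head and the tape ends, and simulate each step by passes through the queue.

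\emph{The game.} Use the digits $1,\dots,P-1$ as symbols, and read the queue as an integer $N<P^S$ in base $P$, with the front symbol least significant. Removing $r$ and appending $r'$ is the map
\[
N\mapsto(N-r)/P+r'P^{S-1}.
\]
An existential state gives several clauses, a universal state gives clauses with several successors, and an accepting state gives clauses with $J=0$. Let the load rule load the initial configuration for a given word.

An accepted word has an accepting tree with at most as many levels as there are configurations. By Proposition~\ref{prop:arith}, there is thus an integer $C$, independent of the word, such that Proposition~\ref{prop:strategies} applies to accepted words with $T\le2^{CS}$ and $\sigma\varepsilon_0^2\ge2^{-CS}$. We may take $2^{-C}\le\sigma$. Put
\[
\Delta=2^{-2CS-2},\qquad\delta=\Delta/9.
\]
Replace every input by five copies, which add to $d$ a correction $\kappa\in\{0,\pm\Delta,\pm\ii\Delta\}$. Since $3\Delta\le\sigma$, the car remains $\eta$-steady. The number and degrees of its rational functions are fixed, and their coefficients have $O(S)$ bits. It can be computed from the word in polynomial time.

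We have $x=\ii^j(p\bar z+\ii)$. A $\delta$-perturbation therefore moves $x$ by at most $3\delta=\Delta/3$, provided $|p|\le2$ before or after it.

\emph{Rejected words give $\delta$-safe cars.} The controller applies Proposition~\ref{prop:strategies} to a virtual state $\hat x$, which starts at $0$ and receives neither corrections nor perturbations. No load instance succeeds, so $|\hat x|\le5\sigma$. Before the perturbation, the error $\zeta=x-\hat x$ changes to $w(\zeta+\kappa)$. If $|\zeta|\le2\Delta$, take $\kappa=0$. Otherwise some correction gives
\[
|\zeta+\kappa|^2\le|\zeta|^2-\sqrt2\,|\zeta|\Delta+\Delta^2\le(|\zeta|-\Delta/3)^2.
\]
By induction $|\zeta|\le3\Delta$, and $|x|\le6\sigma=\eta$ at all times.

\emph{Accepted words give $\delta$-unsafe cars.} The disturbance plays in rounds. At the start of each it sets $\hat x=x$ and applies Proposition~\ref{prop:strategies} to $\hat x$. While the car is in $K_{1/2}$, the error $|\zeta|$ grows by at most $2\Delta$ per step. Each round therefore raises $|x|$ by at least $2^{-CS}-2\Delta T\ge2^{-CS-1}$. As $|x|\le5/2$ on $K_{1/2}$, the car eventually leaves this set.

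Take $\alpha=1/(4C)$, so that $\delta^{-\alpha}=O(2^{S/2})$. An algorithm that used at most $\delta^{-\alpha}$ steps on all but finitely many of these inputs would decide the language in time $O(2^S)$, a contradiction.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For a single car whose primitives depend on an observed disturbance, the discriminating kernel cannot in general be approximated from inside. This holds although the dynamics are rigid, the data are exact, and every finite-horizon kernel is computable. Widening the track does not remove the obstruction. A convergence theorem for this class must therefore assume something about the dynamics, such as spare control authority, and the worst-case cost still grows polynomially as that authority shrinks.

Our challenge uses sideways steps of arbitrarily small length, whose size is set by the disturbance and whose sign is set by the controller. Such steps are not available when the disturbance acts independently of the input, or when it takes finitely many values. The second case includes a race between two cars with finite libraries. The present argument leaves both cases open.

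\appendix[Joining the rules into one disturbance box]
Let $V$ be $[0,1]$ or $[0,1]^2$, and suppose mode $q$ has $F$ rules. Cut $V$ along its first coordinate into $4F-1$ slabs of equal width. Rule number $f$ is assigned the slabs $4f-3$, $4f-2$ and $4f-1$.

On the middle slab, the parameter $t$ is $v$ with its first coordinate rescaled to $[0,1]$. On the two outer slabs, $t_1$ is frozen at $0$ and at $1$, respectively. There $\varepsilon$ is multiplied by an affine function of $v_1$ that equals $1$ on the face shared with the middle slab and $0$ on the opposite face. Every point of the three slabs thus selects an instance, and \eqref{eq:moves} defines the moves. On the two outermost faces $\varepsilon=0$, so every input has $d=0$.

The remaining slabs $4f$ lie between consecutive rules. On them we set $d=0$ and $w=E(\tau)$, where for each input $\tau$ is interpolated affinely in $v_1$ between its values on the two faces. Both challenges have $\tau=0$, so these slabs are neutral. For the input \emph{concede} in the proof of Theorem~\ref{th:radius}, we keep $w=1$ and interpolate $d$ in the same way.

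The resulting maps are continuous and piecewise rational. They satisfy $|d|\le\sigma$ and $|\tau|\le\sigma$, and hence $|w-1|\le2\sigma$.

\end{document}
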